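# Rank constrains local quantum codes in symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a stabilizer code with geometrically local checks faces two restrictions. Its distance $d$ is polynomially smaller than its length $n$, and its rate $k/n$ decays as a power of $d$. We determine which of these restrictions survive in each symmetric space of non-compact type, for stabilizer codes with bounded interaction range and bounded qubit density.

The answer depends only on the rank of the space. a) In rank one, both restrictions hold. b) In rank two, $kd^{\alpha}=O(n)$ still holds for some $\alpha>0$, but there are local codes with $d=\Omega(n/\log^3 n)$. c) In rank three or more, there are local codes with $k=\Theta(n/\log^2 n)$ and $d=\Theta(n/\log n)$, and we prove matching upper bounds. As an application, we show that local stabilizer codes in hyperbolic space $\mathbb H^D$, $D\ge4$, obey the tight bound $kd^{2/(D-2)}=O(n)$. In $\mathbb H^2\times\mathbb H^2$, the optimal tradeoff is $kd=n$ up to polylogarithmic factors.

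## 1 Introduction

A quantum memory should store many logical qubits at large distance, using checks that are simple to measure. Good quantum LDPC codes, with $k$ and $d$ both linear in $n$, show that bounded check weight is no obstacle [1]. Geometric locality is one. For stabilizer codes that are local in $\mathbb R^D$, Bravyi and Terhal proved $d=O(n^{1-1/D})$ [2], and Bravyi, Poulin and Terhal proved $kd^{2/(D-1)}=O(n)$ [3]. Subdivided codes meet these bounds up to logarithms [4, 5], and layer codes meet them up to constants [6, 7, 8].

Breuckmann and Eberhardt asked what happens in other geometries [9]. Baspin and Krishna [10] approached the question by bounding the parameters of a code through the separators of its connectivity graph. Using a separator theorem of Kisfaludi-Bak [11], they obtained $kd^{2/(D-1)}=O(n)$ in $\mathbb H^D$ for $D\ge3$. The general bound of Baspin, Guruswami, Krishna and Li [12] raises this exponent to $\frac1{D-1}+\frac1{D-2}$. More recent work treats graphs of finite Assouad dimension [13, 14], an assumption that excludes exponential volume growth.

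We study the symmetric spaces of non-compact type. These include hyperbolic spaces, their products, and the spaces $SL_m(\mathbb R)/SO(m)$. The *rank* of such a space is the largest dimension of an isometrically embedded Euclidean space, so $(\mathbb H^2)^r$ has rank $r$. All the spaces of rank at least two have the same separation profile, $n/\log n$ [15]. Separators therefore cannot distinguish among them. We show that they nevertheless support very different codes.

### 1.1 Summary of results

All results concern stabilizer codes with bounded range and density, placed in the space itself rather than in a quotient. To each space we attach an integer $Q$, which equals $D-1$ for $\mathbb H^D$ and adds under products.

| Space | Every local family obeys | Some local family attains |
|---|---|---|
| Rank one, $Q\ge3$ | $kd^{2/(Q-1)}=O(n)$ and $d=O(n^{1-1/Q})$ | both, if the space is $\mathbb H^{Q+1}$ |
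| Rank two | $kd^{1/Q}=O(n)$ | $d=\Omega(n/\log^3 n)$ |
| $\mathbb H^2\times\mathbb H^2$ | $kd=O(n\log^2 n)$ | $kd=\Omega(n/\log^2 n)$ |
| Rank at least three | $k\log^2 d=O(n)$ and $d=O(n/\log n)$ | both |

The two remaining spaces of rank one, $\mathbb H^2$ and $\mathbb H^3$, are covered by Theorem 11. The upper bounds on $d$ alone already follow from [10, 15], and we include them for completeness.

The main conclusion is Corollary 18: **a polynomial bound of Bravyi–Terhal type holds exactly in rank one, and a polynomial bound of Bravyi–Poulin–Terhal type holds exactly in ranks one and two.** In particular, locality in the fixed six-dimensional space $(\mathbb H^2)^3$ costs only logarithmic factors.

The polynomial bounds come from one random partition, Lemma 9, which adapts to where the qubits lie. The constructions are laid out in products of trees. In rank three we combine the idea of layer codes [6] with Hume's idea of embedding a bounded-degree 2-complex in three trees [16]. In rank two, the fibred structure of the first Panteleev–Kalachev codes [17] lets us dispense with one tree.

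Section 2 collects the tools. Section 3 proves the bounds and gives the constructions. Section 4 treats $\mathbb H^D$ and $\mathbb H^2\times\mathbb H^2$.

## 2 Background and Notation

### 2.1 Stabilizer codes

We consider $[[n,k,d]]$ stabilizer codes with $k\ge1$, $d\ge2$ and a chosen set of generators, called checks. The *connectivity graph* $G$ has the set $V$ of qubits as vertices, and joins two qubits if some check acts on both. The outer boundary $\partial_+U$ is the set of vertices outside $U$ with a neighbour in $U$. Disjoint sets with no edges between them are *decoupled*. A set is *correctable* if its erasure can be undone.

**Lemma 1** ([2, 3]; see [12, Lemmas 2.3 and 2.4]).

1. Sets of size less than $d$, and subsets of correctable sets, are correctable.
2. (Union Lemma.) A union of decoupled correctable sets is correctable.
3. (Expansion Lemma.) If $U$ and $W\supseteq\partial_+U$ are correctable, so is $U\cup W$.
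4. If $V=A\sqcup B\sqcup C$ with $A$ and $B$ correctable, then $k\le|C|$.

We will apply part 4 to two independent random cuts, a device also used in [14].

**Lemma 2.** Let $S\subseteq V$ be a random set such that $V\setminus S$ is always correctable. Then $k\le\sum_v\Pr[v\in S]^2$.

*Proof.* Let $S'$ be an independent copy of $S$. The sets $V\setminus S$ and $S\setminus S'\subseteq V\setminus S'$ are correctable, so $k\le|S\cap S'|$. Take expectations. ∎

### 2.2 Separators and treewidth

A *separator* of a graph on $n$ vertices is a set whose removal leaves two decoupled sets of size at most $2n/3$. Any set whose removal leaves components of size at most $n/2$ is a separator.

A *tree decomposition* assigns a bag $J_i\subseteq V$ to each node $i$ of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The treewidth $\operatorname{tw}(G)$ is the least possible value of $\max_i|J_i|-1$.

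**Lemma 3.**

1. [18] If every induced subgraph of $G$ has a separator of size at most $s$, then $\operatorname{tw}(G)=O(s)$.
2. [19] A graph of bounded degree and treewidth $t$ has a 2-colouring whose monochromatic components have size $O(t+1)$.

Part 1 of the next lemma is a variant of arguments in [10, 12], and part 2 is folklore.

**Lemma 4.**

1. If $|\partial_+U|+\operatorname{tw}(G[U])+1<d$, then $U$ is correctable. In particular, $d\le\operatorname{tw}(G)+1$.
2. A graph with $n$ vertices and treewidth $t$ can be cut into components of size less than $d$ by deleting at most $(t+1)n/d$ vertices.

*Proof.* Root an optimal tree decomposition of the graph in question, and let $U_i$ be the union of the bags at or below $i$. As $c$ ranges over the children of $i$, the sets $U_c\setminus J_i$ are decoupled. Within that graph, their outer boundaries lie in $J_i$.

For part 1, assume inductively that each $U_c$ is correctable. Then $U_i\setminus J_i$ is correctable by the Union Lemma. Its outer boundary in $G$ lies in $J_i\cup\partial_+U$, which has size less than $d$. So $U_i$ is correctable by the Expansion Lemma. The bound on $d$ follows because $V$ is not correctable.

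For part 2, take a lowest node $i$ with $|U_i|\ge d$. Deleting $J_i$ detaches the rest of $U_i$ in pieces of size less than $d$. Repeat on the graph with $U_i$ removed. There are at most $n/d$ rounds. ∎

### 2.3 Symmetric spaces

**Definition 5** ([10]). A graph is *$(\rho,w)$-local* in a metric space if its vertices can be placed there so that edges have length at most $w$ and every ball of radius $2w$ contains at most $\rho$ vertices. A family of codes is *local* if its connectivity graphs are $(\rho,w)$-local for fixed $\rho,w>0$.

Throughout, $\mathbb X$ is a symmetric space of non-compact type and rank $r$. Implied constants may depend on $\mathbb X$, $\rho$ and $w$. In a local graph, a ball of radius $L\ge1$ contains $e^{O(L)}$ vertices.

By the Iwasawa decomposition [20], $\mathbb X$ is isometric to a group $N\rtimes\exp\mathfrak a$ with a left-invariant metric. Here $N$ is nilpotent and $\mathfrak a\cong\mathbb R^r$. Let $E\in\mathfrak a$ be the element on which every simple root equals $1$. The eigenvalues of $\operatorname{ad}E$ on the Lie algebra of $N$ are positive integers. We define $Q$ to be their sum, with multiplicity.

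The group $N$ has a proper left-invariant metric $\mu$, inducing its topology, such that conjugation by $e^{tE}$ multiplies distances by $e^t$ [21]. A $\mu$-ball of radius $R$ has Haar measure proportional to $R^Q$. Hence, for $a\ge1$, a ball of radius $aR$ contains $O(a^Q)$ points of any $R$-separated set, and it is covered by $O(a^Q)$ balls of radius $R$.

**Example:** For $\mathbb H^D$ this is the upper half-space model, with $N=\mathbb R^{D-1}$ and $\mu$ the Euclidean metric. For $SL_3(\mathbb R)/SO(3)$, the group $N$ is the Heisenberg group, $r=2$ and $Q=4$.

Let $T$ be the infinite rooted binary tree. We view $T^r$ as a cube complex.

**Lemma 6.**

1. [22] There is a constant $c$ such that, for every $L>0$, the space $\mathbb X$ has a cover by sets of diameter at most $cL$, and every set of diameter at most $L$ meets at most $c$ of them.
2. [23, Theorem 1.1] The product $T^r$ embeds quasi-isometrically in $\mathbb X$.

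Since $T^r$ has bounded degree, part 2 shows that a family local in $T^{r'}$, for $r'\le r$, is also local in $\mathbb X$.

## 3 Main results

### 3.1 Partitioning layered graphs

We first isolate a structure shared by spaces of rank one and by thin slabs of spaces of higher rank.

**Definition 7.** A graph is *layered* if each vertex $v$ has a position $p_v\in N$ and a height $h_v\in\mathbb Z$ such that, for a constant $\Lambda\ge4$:

1. if $u$ is adjacent to $v$, then $|h_u-h_v|\le1$ and $\mu(p_u,p_v)\le\Lambda^{h_v}$;
2. a ball of radius $\Lambda^h$ contains the positions of $O(1)$ vertices of height $h$.

Write $\mathfrak a=\mathbb RE\oplus\mathfrak b$. Each vertex $v$ of a local graph in $\mathbb X$ then sits at a point $p_ve^{t_vE}e^{b_v}$, with $b_v\in\mathfrak b\cong\mathbb R^{r-1}$.

**Lemma 8.** In a local graph in $\mathbb X$, adjacent vertices satisfy $|b_u-b_v|=O(1)$. The vertices with $b_v$ in any set of diameter $O(1)$ induce a layered graph, with uniform constants. In particular, if $r=1$ the whole graph is layered.

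*Proof.* The coordinate $b$ is a continuous homomorphism, and the ends of an edge differ by right multiplication by an element of a fixed compact set. This proves the first claim.

For the second, a left translation lets us assume $|b_v|=O(1)$. Dropping the factor $e^{b_v}$ moves each vertex a bounded distance, which preserves locality. Now
$$(p_ve^{t_vE})^{-1}p_ue^{t_uE}=\big(e^{-t_vE}p_v^{-1}p_ue^{t_vE}\big)\,e^{(t_u-t_v)E}.$$
So $u$ and $v$ are at bounded distance exactly when $|t_u-t_v|$ and $e^{-t_v}\mu(p_u,p_v)$ are both bounded. Choose $\Lambda\ge4$ so that on edges these quantities are at most $\ln\Lambda$ and $\Lambda$ respectively. Both conditions then hold with $h_v=\lceil t_v/\ln\Lambda\rceil+1$. ∎

For $s\in\{1,2\}$ and $m\ge1$, define
$$f_s(m)=\begin{cases}m^{1-s/Q}&\text{if }Q>s,\\ \log 2m&\text{if }Q=s,\\ 1&\text{if }Q<s.\end{cases}$$

Cutting at a random radius is standard in separator theorems. The difficulty here is to choose the centres before the radii, in such a way that every piece borders only a bounded number of cuts.

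**Lemma 9.** Let $G$ be layered with $n$ vertices, and let $m\ge1$. There is a random set $S\subseteq V$ such that:

1. $V\setminus S$ always splits into decoupled pieces, each of size $O(m)$ and with outer boundary of size $O(f_1(m))$;
2. $|S|=O(nf_1(m)/m)$ always;
3. $\sum_v\Pr[v\in S]^2=O(nf_2(m)/m)$.

*Proof.* For each $j\in\mathbb Z$, fix a maximal $\Lambda^j$-separated subset of $N$ containing the identity. We call its points the *sites* of height $j$, and write $p_z,h_z$ for the position and height of a site $z$.

*Choosing centres.* We maintain a collection of live items, each with a position, a height and a weight. Initially these are the vertices, with weight $1$. Visit the sites in order of increasing height. A site $z$ *sees* the live items of height less than $h_z$ within distance $\Lambda^{h_z}$ of $p_z$. If they weigh at least $2m$, we *select* $z$, kill these items, and create a *token* of weight $m$ with position $p_z$ and height $h_z$.

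Sufficiently low sites see nothing, and at each height only finitely many sites see anything, so the procedure is well defined. Each selection lowers the total weight by at least $m$. Hence at most $n/m$ sites are selected. The items that are never killed weigh less than $2m$, because a sufficiently high site at the identity sees them all.

We claim the following.

> $(*)$ When $z$ is visited, the live items of height at most $h_z$ within distance $6\Lambda^{h_z}$ of $p_z$ weigh $O(m)$.

There are $O(1)$ such items of height $h_z$ or $h_z-1$. Each lower one was seen by one of $O(1)$ nearby sites of height $h_z-1$. That site was not selected, since the item is still live, so it saw weight less than $2m$. This proves $(*)$.

For a selected site $z$, let $W_z$ consist of the vertices $v$ that were live when $z$ was visited and satisfy $h_v\le h_z$ and $\mu(p_v,p_z)\le3\Lambda^{h_z}$. By $(*)$, $|W_z|=O(m)$. By Definition 7, $O(\Lambda^{Qi})$ of these vertices have height $h_z-i$. Therefore
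$$\sum_{v\in W_z}\Lambda^{s(h_v-h_z)}=O\Big(\sum_{i\ge0}\min(\Lambda^{Qi},m)\Lambda^{-si}\Big)=O(f_s(m)).\tag{1}$$

*Choosing radii.* For $a\in[2,3]$, put
$$F_z(a)=\{v\in W_z:\ h_v=h_z\ \text{ or }\ |\mu(p_v,p_z)-a\Lambda^{h_z}|\le\Lambda^{h_v}\}.$$
For uniform $a$, a vertex $v\in W_z$ lies in $F_z(a)$ with probability at most $2\Lambda^{h_v-h_z}$. Choose $a_z$ uniformly among the values for which $|F_z(a)|$ is at most twice its mean. These values have measure at least $1/2$. By (1),
$$|F_z(a_z)|=O(f_1(m)),\qquad \Pr[v\in F_z(a_z)]\le4\Lambda^{h_v-h_z}.\tag{2}$$

*The partition.* Let
$$D_z=\{v:\ h_v\le h_z,\ \mu(p_v,p_z)\le a_z\Lambda^{h_z}\}.$$
Let $U_z$ be $D_z$ minus the sets $D_y$ of all earlier selected sites. Let $U_\infty$ be the set of vertices in no $D_z$. A vertex killed by $y$ lies in $D_y$, so $U_z\subseteq W_z$ and $|U_\infty|<2m$.

Let $S_z$ be the set of vertices of $U_z$ with a neighbour outside $D_z$, and let $S=\bigcup_zS_z$. Definition 7 gives $S_z\subseteq F_z(a_z)$, and part 2 follows from (2).

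The pieces are the sets $U_z\setminus S_z$ and $U_\infty$. An edge from $U_y$ to a later $U_z$, or to $U_\infty$, has its first end in $S_y$. So the pieces are decoupled.

*Boundaries.* Let $u$ lie outside $U_z\setminus S_z$ and be adjacent to some $v\in U_z\setminus S_z$. Then $u\in D_z$. So either $u\in S_z$, or $u\in S_y$ for an earlier site $y$. In the second case $\mu(p_y,p_z)\le6\Lambda^{h_z}$.

Moreover, the token of $y$ was live when $z$ was visited. Otherwise a site $y'$ selected before $z$ killed it. We would then have $h_v\le h_y+1\le h_{y'}$ and
$$\mu(p_v,p_{y'})\le4\Lambda^{h_y}+\Lambda^{h_{y'}}\le2\Lambda^{h_{y'}}.$$
This gives $v\in D_{y'}$, contradicting $v\in U_z$.

Tokens weigh $m$, so $(*)$ leaves $O(1)$ possibilities for $y$. For the piece $U_\infty$, the same argument shows that the token of $y$ is never killed, and there is at most one such token. Part 1 now follows from (2).

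*Second moment.* By (2),
$$\Pr[v\in S]\le4\sum_{z:\,v\in W_z}\Lambda^{h_v-h_z}.$$
The sum has $O(1)$ terms of each height, so it is within a constant factor of its largest term. Its square is therefore $O\big(\sum_{z:\,v\in W_z}\Lambda^{2(h_v-h_z)}\big)$. Summing over $v$ and using (1) proves part 3. ∎

**Corollary 10.** A layered graph on $n$ vertices has treewidth $O(f_1(n))$.

*Proof.* An induced subgraph on $n'$ vertices is layered with the same constants. If $n'$ is large, Lemma 9 with $m=\varepsilon n'$, for a small constant $\varepsilon$, gives a separator of size $O(f_1(n'))$. Apply Lemma 3. ∎

### 3.2 Bounds on the code dimension

The bounds on $k$ below are trivial for bounded $d$, so in proving them we assume that $d$ is large.

**Theorem 11.** If $\mathbb X$ has rank one, every local family of stabilizer codes in $\mathbb X$ satisfies $d=O(f_1(n))$ and
$$k=\begin{cases}O\big(n\,d^{-2/(Q-1)}\big)&\text{if }Q\ge3,\\ O\big(n\,d^{-2}\log d\big)&\text{if }Q=2,\\ O\big(n\,e^{-\Omega(d)}\big)&\text{if }Q=1.\end{cases}$$

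*Proof.* The connectivity graph is layered, so Corollary 10 and Lemma 4 bound the distance.

Apply Lemma 9 with $m$ defined by $f_1(m)=\varepsilon d$. Every piece has outer boundary and treewidth $O(\varepsilon d)$. For a small constant $\varepsilon$, each piece is correctable by Lemma 4, and hence so is $V\setminus S$. Lemma 2 gives $k=O(nf_2(m)/m)$. Finally, $m=\Theta(d^{Q/(Q-1)})$ for $Q\ge2$, and $m=e^{\Omega(d)}$ for $Q=1$. ∎

In rank two, the two correctable sets of Lemma 1 are used to deal with the direction $\mathfrak b$.

**Theorem 12.** If $\mathbb X$ has rank two, every local family of stabilizer codes in $\mathbb X$ satisfies $kd^{1/Q}=O(n)$.

*Proof.* Here $\mathfrak b\cong\mathbb R$ and $Q\ge2$. Divide $\mathfrak b$ into consecutive intervals of a constant length that exceeds $|b_u-b_v|$ on every edge. Let $V_i$ be the set of vertices over the $i$-th interval. The sets $V_i$ with $i$ even are decoupled, as are those with $i$ odd.

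Each $G[V_i]$ is layered by Lemma 8. By Lemma 9 with $m=\varepsilon d$, deleting $O(|V_i|d^{-1/Q})$ vertices cuts it into components of size less than $d$. Let $C$ be the set of all deleted vertices. Let $A$ and $B$ be what remains of the even and odd sets $V_i$. Both are correctable by the Union Lemma, so $k\le|C|=O(nd^{-1/Q})$. ∎

**Remark:** This argument also limits transversal gates. For any $r\ge2$, the space $\mathbb R^{r-1}$ has an $r$-colouring whose colour classes consist of uniformly bounded, well-separated sets. We obtain $r$ correctable sets and a remainder of size $O(nd^{-1/Q})$. If $n=o(d^{1+1/Q})$, the remainder is eventually correctable too. A partition into $r+1$ correctable sets confines transversal logical gates to level $r$ of the Clifford hierarchy [24].

**Theorem 13.** In every rank, every local family of stabilizer codes in $\mathbb X$ satisfies $k\log^2d=O(n)$ and $d=O(n/\log n)$.

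*Proof.* For $L>4w$, take the cover $\{Y_i\}$ of Lemma 6 and choose $a$ uniformly in $[0,L/4]$. Let $S$ be the set of vertices $v$ with $|\operatorname{dist}(v,Y_i)-a|\le w$ for some $i$. At most $c$ indices can matter for a given $v$, so $\Pr[v\in S]=O(1/L)$.

A component of $G-S$ that meets $Y_i$ stays within distance $a$ of $Y_i$. It therefore has $e^{O(L)}$ vertices. For $L=\varepsilon\log d$, all components have size less than $d$, and Lemma 2 gives the first bound.

For a subgraph on $n'$ vertices, the choice $L=\varepsilon\log n'$ gives a separator of expected size $O(n'/\log n')$. Lemmas 3 and 4 give the second bound. ∎

### 3.3 Making a code local

We now turn to constructions. In a CSS code we identify checks with their supports, writing $x$ for an $X$-check, $z$ for a $Z$-check and $g$ for either. Chains have coefficients in $\mathbb F_2$. We write $\delta U$ for the set of edges leaving a vertex set $U$.

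The next lemma spreads each check over a complex, its *carrier*. It is a version of the coning used in weight reduction, code surgery and layer codes [25, 26, 6, 27]. We prove the form that we need.

**Lemma 14.** Take an $[[n,k,d]]$ CSS code, a map $\phi$ from its qubits to the vertices of $T^r$, and a number $0<\kappa\le1$. Suppose each check $g$ has a finite subcomplex $K_g\supseteq\phi(g)$ such that:

- (a) $K_g$ is contractible;
- (b) for all $x,z$, the set $\phi(x\cap z)$ lies in one component of $K_x\cap K_z$;
- (c) every vertex of $T^r$ lies in $O(1)$ carriers and has $O(1)$ preimages under $\phi$;
- (d) every set $U$ of vertices of $K_g$ satisfies, within $K_g$,
$$|\delta U|\ge\kappa\min\big(|g\cap\phi^{-1}U|,\ |g\setminus\phi^{-1}U|\big).$$

Then there is a CSS code, local in $T^r$, with $k$ logical qubits and distance at least $\kappa d$. Its length is $n$ plus the total number of edges of the carriers.

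*Proof.* Orient each edge $e$ of $T^r$ from $e^-$ to $e^+$. Since $|x\cap z|$ is even, (b) provides a set $\gamma_{xz}$ of edges of $K_x\cap K_z$ with
$$\partial\gamma_{xz}=\sum_{q\in x\cap z}\phi(q).$$

Keep the old qubits, and add a qubit $(g,e)$ for each edge $e$ of each $K_g$. For vertices $u\in K_x$ and $v\in K_z$, define an $X$-check and a $Z$-check by
$$\begin{aligned}\mathsf S(x,u)&=\{q\in x:\phi(q)=u\}\cup\{(x,e):u\in e\}\cup\{(z',e):e\in\gamma_{xz'},\ e^-=u\},\\ \mathsf S(z,v)&=\{q\in z:\phi(q)=v\}\cup\{(z,e):v\in e\}\cup\{(x',e):e\in\gamma_{x'z},\ e^+=v\}.\end{aligned}$$
For each square of $K_g$, add a *face check* on its four qubits $(g,e)$, of the type opposite to $g$. Place $q$ at $\phi(q)$ and $(g,e)$ at $e^-$. This layout is local by (c).

*Commutation.* Among checks of the other type, a face check of $K_g$ can meet only the checks $\mathsf S(g,\cdot)$, and it meets each in zero or two qubits. Now consider $\mathsf S(x,u)\cap\mathsf S(z,v)$. If $u\ne v$, it consists of $(x,e)$ and $(z,e)$ when $\gamma_{xz}$ has an edge $e$ from $u$ to $v$, and is empty otherwise. If $u=v$, its size is $|x\cap z\cap\phi^{-1}(u)|$ plus the degree of $u$ in $\gamma_{xz}$. This is even by the choice of $\gamma_{xz}$.

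*Logical operators.* We treat $X$-type operators, as the other type is symmetric. Let $a$ be a set of qubits with even overlap with all new $Z$-checks. Write $a_0$ for its part on the old qubits, and $a_g$ for its part on the edges of $K_g$. Call a set *reduced* if $a_x=\emptyset$ for every $x$.

The face checks make each $a_x$ a cocycle, so $a_x=\delta U_x$ by (a). Replacing $U_x$ by its complement if necessary, (d) gives $|x\cap\phi^{-1}U_x|\le|a_x|/\kappa$. Add the checks $\mathsf S(x,u)$ for all $x$ and all $u\in U_x$. The result is an equivalent reduced set $a'$ with
$$|a'_0|\le|a_0|+\kappa^{-1}\sum_x|a_x|\le|a|/\kappa.\tag{3}$$

A reduced set $a$ has even overlap with all new $Z$-checks exactly when
$$\partial a_z=\sum_{q\in a_0\cap z}\phi(q)\quad\text{for every }z.$$
By (a), this equation for $a_z$ is solvable exactly when $|a_0\cap z|$ is even, and the solution is unique up to face checks.

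Since $K_x$ is connected, a sum of new $X$-checks is reduced exactly when, for each $x$, it uses all or none of the $\mathsf S(x,u)$. The old parts of these sums are therefore precisely the old $X$-stabilizers.

It follows that $a\mapsto a_0$, applied to reduced representatives, is an isomorphism between the new and old logical classes. So $k$ is unchanged. For a nontrivial class, (3) gives $|a|\ge\kappa d$. ∎

### 3.4 Constructions in higher rank

We will build carriers from *boxes*, meaning products of finite subtrees of $T$. A box is contractible, and a nonempty intersection of boxes is a box. Boxes inherit the Helly property from subtrees: finitely many boxes that meet pairwise have a common vertex.

The *cells* of a CSS code are its qubits and checks. Its *interaction graph* joins each qubit to the checks acting on it, and joins $x$ to $z$ whenever they overlap.

Consider a CSS LDPC code of length $n_0$. Suppose its cells are divided into $r$ classes, each inducing a disjoint union of cycles and isolated vertices in the interaction graph. Choose an even $\ell=\Theta(\log n_0)$ with $2^\ell$ at least the number of cells. Identify the cells of each class with distinct vertices of $T$ at depth $\ell$, so that each cycle occupies consecutive vertices in its cyclic order.

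Let $I_\sigma$ be the path in $T$ from a cell $\sigma$ to its successor on its cycle. If $\sigma$ is isolated, let $I_\sigma=\{\sigma\}$. Fix a path $P$ from the root $o$ to depth $\ell$. Define a box $B_\sigma=B^1_\sigma\times\dots\times B^r_\sigma$ as follows.

- If $\sigma$ is in class $c$, then $B^c_\sigma=I_\sigma$.
- Otherwise, $B^c_\sigma$ is the union of $P$ and the paths from $o$ to the neighbours of $\sigma$ in class $c$.

Every factor has $O(\ell)$ vertices. For each check $g$, put
$$K_g=B_g\cup\bigcup_{q\in g}B_q.$$

**Lemma 15.** Each $K_g$ is contractible. For all $x,z$, the boxes $B_q$ with $q\in x\cap z$ lie in one component of $K_x\cap K_z$. Every vertex of $T^r$ lies in $O(1)$ boxes and $O(1)$ carriers.

*Proof.* We first show that the boxes of adjacent cells $\sigma,\tau$ meet, one coordinate $c$ at a time. If both cells are in class $c$, they are consecutive on a cycle, so $I_\sigma$ meets $I_\tau$. If only $\sigma$ is in class $c$, both factors contain $\sigma$. If neither is, both factors contain $o$.

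Thus $B_g$ meets every other box forming $K_g$. By the Helly property, the nerve of these boxes is a cone. The nerve theorem shows that $K_g$ is contractible.

If $q\in x\cap z$, the cells $x,q,z$ are pairwise adjacent. So $B_q$ meets the connected set $B_x\cap B_z$, which proves the second claim.

For the last claim, fix a class and an edge of $T$. The vertices at depth $\ell$ below this edge form an interval. The path $I_\sigma$ uses the edge only if exactly one of its ends lies in the interval. This happens for at most two pairs of consecutive vertices, and for at most two pairs that close a cycle. So each vertex of $T$ lies in $O(1)$ sets $I_\sigma$, and each vertex of $T^r$ lies in $O(1)$ boxes. Each box is used in $O(1)$ carriers because the code is LDPC. ∎

**Theorem 16.** If $\mathbb X$ has rank at least two, there is a local family of CSS codes in $\mathbb X$ with $k=\Theta(\log n)$ and $d=\Omega(n/\log^3n)$.

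*Proof.* Panteleev and Kalachev [17, Theorem 1 and Eq. (1)] construct LDPC codes with parameters $[[n_0,\Theta(\log n_0),\Theta(n_0/\log n_0)]]$ and check matrices
$$H_X=[\,M\mid I\otimes R\,],\qquad H_Z=[\,I\otimes R^{\mathsf T}\mid M^{\mathsf T}\,].$$
Here $M$ is sparse and quasi-cyclic, and $R$ is the circulant check matrix of the cyclic repetition code.

Put the $X$-checks and the right block of qubits in class 1. Put the $Z$-checks and the left block in class 2. These classes induce the Tanner graphs of $I\otimes R$ and $I\otimes R^{\mathsf T}$, which are disjoint unions of cycles.

Form the boxes in $T^2$, and let $\phi(q)$ be any vertex of $B_q$. Lemma 15 gives conditions (a)–(c) of Lemma 14. Let $\Delta$ be the largest check weight. Since carriers are connected, (d) holds with $\kappa=1/\Delta$.

Each box has size $O(\ell^2)$. The resulting code therefore has length $n$ with $n_0\le n=O(n_0\log^2n_0)$, and distance $\Omega(n_0/\log n_0)$. It is local in $\mathbb X$ by Lemma 6. ∎

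With three trees, every CSS LDPC code has a suitable division into classes. To reach the optimal distance, we also fill the box of each qubit with a surface code.

**Theorem 17.** If $\mathbb X$ has rank at least three, there is a local family of CSS codes in $\mathbb X$ with $k=\Theta(n/\log^2n)$ and $d=\Theta(n/\log n)$. It attains both bounds of Theorem 13.

*Proof.* Start with an $[[n_0,\Theta(n_0),\Theta(n_0)]]$ CSS LDPC code [1], with check weights at most $\Delta\ge2$. Take the $X$-checks, the qubits and the $Z$-checks as classes 1, 2 and 3. No class contains an edge. So each box in $T^3$ has a one-point factor and has size $O(\ell^2)$.

The box $B_q$ contains the $L\times L$ grid $P\times\{q\}\times P$, where $L=\ell+1$. Encode $q$ in the $[[L^2,1,L]]$ rotated surface code on the vertices of this grid. Its checks are supported on squares and boundary edges of the grid. Its logical $X$ and $Z$ operators can be taken on the sides $\{o\}\times\{q\}\times P$ and $P\times\{q\}\times\{o\}$.

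The concatenated code has $\Theta(n_0)$ logical qubits and distance $\Omega(n_0L)$. Besides the inner checks, it has the outer checks
$$\tilde x=\{(o,q,t):q\in x,\ t\in P\},\qquad \tilde z=\{(s,q,o):q\in z,\ s\in P\}.$$

We apply Lemma 14 to this code, with $\phi$ the inclusion. The carrier of an inner check is its square or edge. The carrier of $\tilde g$ is $K_g$. Conditions (a) and (c) follow from Lemma 15, as does (b) for two outer checks. The carriers of two overlapping inner checks meet in a box. If an inner check overlaps $\tilde g$, its carrier lies inside $K_g$. So (b) holds in all cases.

We verify (d) with $\kappa=1/\Delta$. It is immediate for inner checks, which have weight at most four. By symmetry it remains to treat $\tilde x$. For $t\in P$, consider the slice of $K_x$ with third coordinate $t$:
$$\Big((\{x\}\times B_x^2)\ \cup\ \bigcup_{q\in x}(B_q^1\times\{q\})\Big)\times\{t\}.$$
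These $L$ slices are disjoint and connected. They cover $\tilde x$, and each contains at most $\Delta$ of its qubits. Let $U$ be a set of vertices of $K_x$.

- Suppose one slice lies inside $U$ and another lies outside. Fix $q\in x$. Each of the $L$ disjoint paths $\{s\}\times\{q\}\times P$, for $s\in P$, contains an edge of $\delta U$. Hence $|\delta U|\ge L\ge|\tilde x|/\Delta$.
- Otherwise, after complementing $U$ if necessary, no slice lies inside $U$. Every slice that meets $U$ then contains an edge of $\delta U$. Hence $|\tilde x\cap U|\le\Delta|\delta U|$.

Lemma 14 gives a code local in $T^3$, and so in $\mathbb X$. It has $n=\Theta(n_0\log^2n_0)$, $k=\Theta(n_0)$ and $d=\Omega(n_0\log n_0)$. Theorem 13 supplies the matching upper bound on $d$. ∎

**Corollary 18.** Let $\mathbb X$ be a symmetric space of non-compact type and rank $r$.

1. There is an $\alpha>0$ such that every local family of stabilizer codes in $\mathbb X$ satisfies $d=O(n^{1-\alpha})$ if and only if $r=1$.
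2. There is an $\alpha>0$ such that every such family satisfies $kd^\alpha=O(n)$ if and only if $r\le2$.

*Proof.* Part 1 follows from Theorems 11 and 16. Part 2 follows from Theorems 11, 12 and 17. ∎

## 4 Quantum codes in $\mathbb H^D$

The tradeoff of [10] for $\mathbb H^D$ has the exponent of $\mathbb R^D$. The correct exponent is that of $\mathbb R^{D-1}$.

**Theorem 19.** Local families of stabilizer codes in $\mathbb H^D$ obey the following bounds.

1. If $D\ge4$, then $kd^{2/(D-2)}=O(n)$. This is attained by a family with $d=\Theta(n^{(D-2)/(D-1)})$.
2. If $D=3$, then $kd^2=O(n\log d)$. Surface codes attain $kd^2=\Theta(n)$.
3. If $D=2$, then $k\,e^{\Omega(d)}=O(n)$.

*Proof.* The bounds are Theorem 11 with $Q=D-1$. Placing $\mathbb R^{D-1}$ on a horosphere does not increase distances, and a ball of fixed radius meets the horosphere in a set of bounded Euclidean diameter. So a family local in $\mathbb R^{D-1}$ is local in $\mathbb H^D$. For $D=3$, take surface codes. For $D\ge4$, take the layer codes in $\mathbb R^{D-1}$ [6, 7, 8], which have $k=\Theta(n^{(D-3)/(D-1)})$ and $d=\Theta(n^{(D-2)/(D-1)})$. ∎

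### 4.1 The product of two hyperbolic planes

In the smallest space of rank two, we can improve Theorem 12 to the optimal exponent.

**Theorem 20.** Every local family of stabilizer codes in $\mathbb H^2\times\mathbb H^2$ satisfies $kd=O(n\log^2n)$. Some local family has $kd=\Omega(n/\log^2n)$ and $d=\Omega(n/\log^3n)$.

*Proof.* The second statement is Theorem 16.

For the first, take a maximal $1$-separated subset of $\mathbb H^2$. Form a graph $\Gamma$ by joining points at distance at most $w+2$. This graph is local in $\mathbb H^2$. By Corollary 10, its subgraphs on at most $n$ vertices have treewidth $O(\log n)$.

Let $\pi_1,\pi_2:V\to\Gamma$ round the two coordinates of a qubit to nearest points of $\Gamma$. Each map sends adjacent qubits to equal or adjacent points. The pair $(\pi_1,\pi_2)$ has fibres of size $O(1)$.

By Lemma 3, $\Gamma[\pi_1(V)]$ has a 2-colouring whose monochromatic components $F$ have size $O(\log n)$. Put $V_F=\pi_1^{-1}(F)$. The sets $V_F$ of a given colour are decoupled.

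On $V_F$, the fibres of $\pi_2$ have size $O(\log n)$. Pulling back a tree decomposition of $\Gamma[\pi_2(V_F)]$ gives $\operatorname{tw}(G[V_F])=O(\log^2n)$. By Lemma 4, deleting $O(|V_F|\log^2n/d)$ vertices cuts $G[V_F]$ into components of size less than $d$.

After doing this for every $F$, what remains of each colour is correctable. Lemma 1 gives $k=O(n\log^2n/d)$. ∎

**Remark:** Copies of a code placed far apart multiply $n$ and $k$ and preserve $d$. So the tradeoffs of Theorems 13, 19(1) and 20 are also attained, with the same accuracy, when $n$ is much larger than $d$.

## 5 Conclusions

For stabilizer codes in symmetric spaces of non-compact type, the two polynomial costs of locality disappear at different ranks. The cost in distance disappears at rank two, together with small separators. The cost in rate disappears only at rank three, although the separation profile is unchanged. From rank three onwards, the remaining logarithmic costs are known up to constants.

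Several questions remain open.

1. What is the optimal tradeoff exponent in the spaces of rank two other than $\mathbb H^2\times\mathbb H^2$? Theorem 20 shows that $1/Q$ is not always optimal.
2. Is Theorem 11 tight for complex, quaternionic and octonionic hyperbolic spaces? Is its logarithm necessary in $\mathbb H^3$?
3. Can a local code in rank two reach distance $\Theta(n/\log n)$?
4. Can local codes of nearly linear distance in rank $r\ge3$ have transversal gates in level $r$ of the Clifford hierarchy that lie in no lower level?
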